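# Matching Iteration Bounds for Self-Regular Interior-Point Methods with Armijo Steps on $P_*(\kappa)$ Complementarity Problems of Large Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Roos, Terlaky and Yoshise showed that large-update interior-point methods with a self-regular kernel $\psi$ of barrier degree $q$ solve a $P_*(\kappa)$ complementarity problem with smoothness constant $\mathcal L$ in $O\big(q(1+\kappa)(1+\mathcal L)^2n^{\frac{q+1}{2q}}\log\frac n\epsilon\big)$ iterations. We ask which of these factors a line search can remove. The update parameter is fixed and the proximity threshold is a fixed multiple of $n$.

We first improve the bound to $O\big(((\kappa+q)n^{\frac{q+1}{2q}}+\mathcal L\sqrt{1+\kappa})\log\frac n\epsilon\big)$. We then construct linear problems on which every sequence of Armijo steps has length $\Omega\big(\kappa\, n^{\frac{q+1}{2q}}\log\frac n\epsilon\big)$. The lower bound assumes that $q$ is bounded away from $1$, that $\psi'(t)/t$ is nondecreasing, and that $\omega=\log(\kappa n/\epsilon)$ satisfies $C\omega^2\le\kappa$ and $\omega\le n^c$. It extends to exact line search when $\kappa\ge n^{1/q}(q\omega)^C$. For fixed $q>1$, $\kappa\ge Cn^{\frac{q+1}{q-1}}$ and $\omega\le n/C$, any damped steps that do not increase the proximity need $\Omega(\kappa\log\frac n\epsilon)$ iterations.

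## 1 Introduction

This paper concerns the complementarity problem

$$\text{(CP)}\qquad s=f(x),\quad (x,s)\ge0,\quad xs=0,$$

where $f:\Re^n\to\Re^n$ is continuously differentiable and operations on vectors are componentwise. If $f$ is affine, we speak of a linear complementarity problem (LCP).

Interior-point methods (IPMs) follow the solutions of $s=f(x)$, $xs=\mu e$ as $\mu\to0$, where $e$ is the all-one vector. A large-update IPM cuts $\mu$ by a constant factor and then takes damped Newton-type steps until a proximity measure falls below a threshold.

Kojima, Megiddo, Noma and Yoshise [6] introduced the $P_*(\kappa)$ matrices and obtained iteration bounds that are linear in the *handicap* $\kappa$. This dependence matters, since $\kappa$ can be exponential in the size of the data [3]. Peng, Roos and Terlaky [10] improved the theory of large-update IPMs for linear optimization by deriving the search direction from a *self-regular* proximity. Together with Yoshise [11] they treated nonlinear $P_*(\kappa)$ CPs. When its constants are made explicit, their Theorem 4.11 gives

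$$O\Big(q(1+\kappa)(1+\mathcal L)^2\,n^{\frac{q+1}{2q}}\log\frac n\epsilon\Big)\tag{1}$$

iterations, where $q$ is the barrier degree and $\mathcal L$ measures the nonlinearity of $f$. The later bounds of Lesaja and Roos [7] for other kernel functions are also linear in $\kappa$.

There are two reasons to suspect that (1) is pessimistic. First, it rests on a conservative step size, and the authors of [11] point out that a line search may reduce the proximity much more. Second, Ma, Végh and Vladu [8] have recently shown that short-step path following needs only $O(n^{9/8}\sqrt{1+\kappa})$ Newton steps to halve the gap of an LCP. Their gain comes from a better analysis of Newton steps, so one may hope for the same gain in (1).

Earlier lower bounds do not decide the matter. Todd and Ye [12] proved a bound of order $n^{1/3}$ for long-step primal-dual methods. Deza, Nematollahi and Terlaky [4] forced nearly $\sqrt n$ turns of the central path. Allamigeon, Benchimol, Gaubert and Joswig [1] showed that log-barrier methods are not strongly polynomial. These results concern linear optimization, where $\kappa=0$.

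We prove three results. In all of them the update parameter is fixed, the threshold is a fixed multiple of $n$, step sizes are at most one, and $n$ is large. We write $\omega=\log(\kappa n/\epsilon)$.

* With backtracking or exact line search, (1) improves to $O\big(((\kappa+q)n^{\frac{q+1}{2q}}+\mathcal L\sqrt{1+\kappa})\log\frac n\epsilon\big)$ (Theorem 4.1).
* For fixed $q>1$, $\kappa\ge Cn^{\frac{q+1}{q-1}}$ and $\omega\le n/C$, there is an LCP on which any steps that do not increase the proximity need $\Omega(\kappa\log\frac n\epsilon)$ iterations (Theorem 4.2). So the square-root dependence of [8] cannot be obtained for these methods.
* Let $q$ be bounded away from $1$, let $\psi'(t)/t$ be nondecreasing, and let $C\omega^2\le\kappa$ and $\omega\le n^c$. Then there is an LCP on which every sequence of Armijo steps, even one chosen with foresight, has length $\Omega\big(\kappa n^{\frac{q+1}{2q}}\log\frac n\epsilon\big)$. Exact line search obeys the same bound if $\kappa\ge n^{1/q}(q\omega)^C$ (Theorem 4.9).

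The last statement is the main result. It loses no logarithmic factor, and its constant is uniform in $q$. For the choice $q=\log n$ made in [11], and for $\mathcal L\le\sqrt{\kappa n}$, backtracking therefore has worst-case complexity $\Theta(\kappa\sqrt n\log\frac n\epsilon)$ in this range.

The construction works as follows. A large block of trivial variables moves a linear form through a distance of order $\sqrt{\kappa n}$ whenever $\mu$ drops by a suitable constant factor. A short chain of complementary pairs folds this motion repeatedly. If it is covered in $T$ straight steps, the scaled products $x_js_j/\mu$ in the chain lose about $\kappa n/T$ through second-order terms. The search direction restores a product quickly only when that product is very small, and the Armijo condition limits the time spent in such states. Only about $n^{\frac{q-1}{2q}}$ can be restored, which gives the bound on $T$.

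Up to signs, the matrix of the chain is the one Murty [9] used against pivoting methods. Repeated folding by absolute values also underlies the polyhedral approximations of Ben-Tal and Nemirovski [2], and steering a central path by many repeated constraints is the idea of [4]. Our contribution is the accounting of losses and gains.

Section 2 recalls the algorithm and collects estimates for the kernel. Section 3 presents the LCPs. Section 4 contains the complexity bounds, and Section 5 lists what remains open.

## 2 Preliminary Results on Self-Regular Proximities

We begin with the class of matrices from [6].

**Definition 2.1** *A matrix $M$ is a $P_*(\kappa)$ matrix if $z^TMz+4\kappa\sum_i\max\{z_i(Mz)_i,0\}\ge0$ for all $z\in\Re^n$.*

A *kernel* is a twice continuously differentiable function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$. We always assume condition C.1 of [11]:

**C.1** *There are $\nu_1,\nu_2>0$ and $p,q\ge1$ such that $\nu_1(t^{p-1}+t^{-1-q})\le\psi''(t)\le\nu_2(t^{p-1}+t^{-1-q})$ for all $t>0$.*

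Self-regularity involves a second condition, C.2, which we never need. For the main lower bound we also assume:

**C.3** *The function $\psi'(t)/t$ is nondecreasing. Equivalently, $\psi(\sqrt w)$ is convex in $w$.*

The standard kernels $\Upsilon_{p,q}$ of [11] have $\Upsilon_{p,q}'(t)=(t^p-1)/p+(1-t^{-q})/q$ and satisfy C.1 with $\nu_1=\nu_2=1$. They satisfy C.3 because $t\Upsilon_{p,q}''-\Upsilon_{p,q}'$ is positive for $t\le1$ and at least $1-1/q$ for $t\ge1$.

For $(x,s)>0$ and $\mu>0$ put

$$v=\sqrt{xs/\mu},\qquad\Psi(v)=\sum_i\psi(v_i),\qquad g=-\nabla\Psi(v),\qquad\sigma=\|g\|.$$

The search direction of [11] is defined by

$$\Delta s=\nabla f(x)\Delta x,\qquad d_x+d_s=g,\qquad\text{where } d_x=\frac vx\Delta x,\quad d_s=\frac vs\Delta s.\tag{2}$$

Fix $\theta\in(0,1)$ and $\tau_0>0$. Let $\tau=\tau_0n$ and $0<\epsilon\le1$.

> **Algorithm.** Start with $\mu=1$ and a point $x>0$, $s=f(x)>0$ with $\Psi(v)<\tau$. While $n\mu\ge\epsilon$, perform an *outer iteration*:
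>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(v)\ge\tau$, take a *step*: solve (2), choose $\alpha\in(0,1]$, and move to $x^+=x+\alpha\Delta x>0$, $s^+=f(x^+)>0$.

We count steps, and a superscript $+$ marks values after a step. The derivative of $\Psi(v^+)$ at $\alpha=0$ is $-\sigma^2/2$. A step is a *descent step* if $\Psi(v^+)\le\Psi(v)$. For a fixed $\gamma\in(0,1)$, it is an *Armijo step* if

$$\Psi(v^+)\le\Psi(v)-\tfrac\gamma2\alpha\sigma^2.\tag{3}$$

The Wolfe and Goldstein rules produce such steps. *Backtracking* takes the first of $1,\frac12,\frac14,\dots$ that is strictly feasible and satisfies (3). *Exact line search* minimizes $\Psi(v^+)$ over the strictly feasible $\alpha\in(0,1]$.

In the lower bounds we assume $q\ge q_0$ for a fixed $q_0>1$. Constants may depend on $p,\nu_1,\nu_2,q_0,\theta,\tau_0,\gamma$, but not on $n,\kappa,\epsilon,\mathcal L,q$. We write $A\lesssim B$ if $A\le CB$ for such a constant $C$, and $A\asymp B$ if also $B\lesssim A$. Throughout, $n$ exceeds a sufficiently large constant. We abbreviate

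$$G=n^{\frac{q-1}{2q}},\qquad\alpha_0=n^{-\frac{q+1}{2q}}=\frac Gn,\qquad v_*=n^{-\frac1{2q}}.$$

**Lemma 2.2** *Write $g(t)=-\psi'(t)$.*

(i) *For all $t>0$ we have $g(t)^2\ge2\nu_1\psi(t)$ and $\psi(t)\le|g(t)|\,|t-1|$.*

(ii) *For $t\ge1$ we have $|g(t)|\asymp t^p-1$ and $1+\psi(t)\asymp t^{p+1}$.*

(iii) *For $t\le1$ we have $\nu_1(t^{-q}-1)/q\le g(t)\le\nu_2t^{-q}$.*

(iv) *For $t\le1$ and $q\ge q_0$ we have $\psi(t)\lesssim1+tg(t)$, $\ t^{1-q_0}\lesssim1+\psi(t)$ and $t^{1-q}\lesssim q^2(1+\psi(t))$.*

(v) *For $t\le1$ and $K\ge1$ we have $tg(t)\lesssim KG+\alpha_0g(t)^2/K$, uniformly in $K$.*

**Proof:** Part (i) follows from $\psi''\ge\nu_1$. Parts (ii) and (iii) follow by integrating C.1.

For $t\le1$ and $1<q'\le q$, integrating twice gives

$$\nu_1\Big(\frac{t^{1-q'}-1}{q'(q'-1)}-\frac1{q'}\Big)\le\psi(t)\le\nu_2\Big(1+\frac{t^{1-q}}{q(q-1)}\Big).$$

Together with (iii), this proves (iv).

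By (iii), $tg\lesssim g^{\frac{q-1}q}$. This power is at most $KG$ if $g\le K\sqrt n$, and at most $\alpha_0g^2/K$ otherwise. This proves (v). □

**Lemma 2.3** *As long as only descent steps have been taken, $\Psi(v)\lesssim n$. At the start of every step, $\sigma^2\gtrsim n$.*

**Proof:** An update of $\mu$ occurs when $\Psi(v)<\tau$, and it multiplies $v$ by $\vartheta=(1-\theta)^{-1/2}$. We have $\psi(\vartheta t)\lesssim1+\psi(t)$, by monotonicity if $\vartheta t\le1$ and by Lemma 2.2(ii) otherwise. This gives the first claim. The second follows from $\sigma^2\ge2\nu_1\tau$. □

We shall also use the quantities

$$\underline v=\min\{1,\min_iv_i\},\qquad\overline v=\max\{1,\max_iv_i\},\qquad H=\nu_2\big(\underline v^{-q-1}+\overline v^{\,p-1}\big).\tag{4}$$

By C.1, $\psi''\le H$ on $[\underline v,\overline v]$. With Lemma 2.2(iii) this gives $|g_i|\le H\min\{v_i,|v_i-1|\}$.

## 3 A Family of $P_*(\kappa)$ LCPs

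In this section we define the problems and prove two properties that hold for all descent steps.

Let $\kappa\ge1$ and $\omega=\log(\kappa n/\epsilon)$. Let $d$ be the least integer with

$$\kappa n\,(2/3)^{d-1}\le\sqrt\epsilon\;n^{-2-2/(q_0-1)}.$$

Then $d\asymp\omega$ and $d\ge\log n$. We assume $4d\le n$ and put $N=n-2d$.

The problem $\mathrm{LCP}(n,\kappa,\epsilon)$ has $N$ *driver* coordinates and two *chains* of $d$ coordinates each. For the drivers we set $s_i=x_i$, and we define

$$y_1=\sqrt{\kappa/N}\sum_{i\text{ driver}}x_i.$$

The first chain has ratio $\beta=2/3$ and the second has $\beta=1/2$. Within either chain we number the coordinates by *levels* $j=1,\dots,d$ and set

$$a_j=\kappa n\,\beta^{j-1},\qquad s_j=x_j-y_j,\qquad r_j=x_j+s_j,\qquad y_{j+1}=r_j-a_{j+1}.\tag{5}$$

Both chains start from the same $y_1$. These equations define $s$ as an affine function of $x$, whose matrix is lower triangular with unit diagonal.

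The starting point has $x_i=1$ for the drivers and $r_j=(y_j^2+4)^{1/2}$ in the chains. It satisfies $xs=e$, so it lies on the central path. The problem and its starting point depend only on $n,\kappa,\epsilon$ and $q_0$.

**Lemma 3.1** *The matrix of $\mathrm{LCP}(n,\kappa,\epsilon)$ is a $P_*(\kappa)$ matrix.*

**Proof:** For any displacement $\Delta x$, (5) gives

$$4\Delta x_j\Delta s_j=\Delta y_{j+1}^2-\Delta y_j^2.\tag{6}$$

Let $P$ be the sum of $\Delta x_i\Delta s_i=\Delta x_i^2$ over the drivers. By (6) and the Cauchy–Schwarz inequality, each chain contributes at least $-\Delta y_1^2/4\ge-\kappa P/4$ to $\Delta x^T\Delta s$. So the expression in Definition 2.1 is at least $(1+4\kappa-\kappa/2)P\ge0$. □

Consider a run of descent steps on this problem. Within an outer iteration we divide $x,s,y,r$ and the $a_j$ by $\sqrt\mu$ and keep the same names. Then

$$x_js_j=v_j^2,\qquad r_j^2=y_j^2+4v_j^2.$$

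All drivers have a common value $x_i=s_i=v_i=u$, and $y_1=\sqrt{\kappa N}\,u$. A step changes $u$ to $u^+=u-\alpha\psi'(u)/2$.

By Lemmas 2.2 and 2.3, $u$ is at most a constant $V$, and every $v_i$ is at least $n^{-2/(q_0-1)}$. Since $\epsilon/n^2\le\mu\le1$, both chains satisfy

$$0<y_1\le a_1,\qquad a_d\le\min\{v_d,1/n\}.\tag{7}$$

Let $\sigma_D$ and $\sigma_C$ be the norms of the driver part and the chain part of $g$. Let $\sum_C$ denote summation over both chains, and put $\Psi_C=\sum_C\psi(v_j)$ and $E=\sum_Cv_j^2$. For a step and a chain coordinate, define

$$\hat v_j=v_j+\frac\alpha2g_j,\qquad\ell_j=\frac{\alpha^2}4(d_x-d_s)_j^2,\qquad\rho_j=\alpha\max\{|(d_x)_j|,|(d_s)_j|\}.$$

Feasibility gives $\hat v_j>0$. Since $(v^+)^2=(v+\alpha d_x)(v+\alpha d_s)$ and $\rho_j=\sqrt{\ell_j}+\alpha|g_j|/2$, we have

$$(v_j^+)^2=\hat v_j^2-\ell_j,\qquad\rho_j^2\le2\ell_j+\tfrac12\alpha^2g_j^2,\qquad\alpha|\Delta y_j|\le\frac{r_j}{v_j}\rho_j.\tag{8}$$

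We call $\ell_j$ the *loss*. For the search direction, the definition of $y_1$ and (6) give

$$\Delta y_1^2=\frac\kappa4\sigma_D^2,\qquad\alpha^2\Delta y_{j+1}^2+4\ell_j=\alpha^2\Delta y_j^2+\alpha^2g_j^2.\tag{9}$$

The first chain ensures that every movement of the drivers is paid for.

**Lemma 3.2** *Every step satisfies*

$$\kappa\alpha^2\sigma_D^2\le128\Big(E-E^++\alpha\sum\nolimits_Cv_jg_j\Big)+64\alpha^2\sigma_C^2,\tag{10}$$

$$\kappa\alpha^2\sigma_D^2\le256E+96\alpha^2\sigma_C^2.\tag{11}$$

**Proof:** In the first chain, $r_j\le\frac43a_j$ implies $|y_{j+1}|\le a_{j+1}$. By (7), $|y_1|\le a_1$ and $r_d\ge2v_d>\frac43a_d$. So there is a first level $j$ with $r_j>\frac43a_j$, and there $|y_j|\le a_j<\frac34r_j$.

It follows that $r_j\le4v_j$. By (8), $\alpha^2\Delta y_j^2\le32\ell_j+8\alpha^2g_j^2$. Summing (9) over the preceding levels gives

$$\kappa\alpha^2\sigma_D^2\le128\sum\nolimits_C\ell_i+32\alpha^2\sigma_C^2.$$

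To obtain (10), insert $\sum_C\ell_i=E-E^++\alpha\sum_Cv_ig_i+\alpha^2\sigma_C^2/4$. To obtain (11), use $\sum_C\ell_i\le\sum_C\hat v_i^2\le2E+\alpha^2\sigma_C^2/2$. □

A *window* is a block of consecutive steps in one outer iteration such that $\sigma_D^2\asymp n$ at each step, $u$ decreases by a total amount $\asymp1$, and $\sum\alpha\asymp1$. Put $\zeta=\min\{\frac12,1-\vartheta^{-1/4}\}$.

**Lemma 3.3** *As long as every step changes $u$ by at most $\zeta$, we have $u\ge1-\zeta$. A terminating descent run with this property contains $\gtrsim\log(n/\epsilon)$ disjoint windows.*

**Proof:** Initially $u=1$, and $u$ can decrease only from a value above $1$. This proves the first claim.

Call an outer iteration active if during it $u$ falls to at most $\vartheta^{-1/2}$ times its value just after the update. Any other outer iteration multiplies $u$ by at least $\vartheta^{1/2}$. Since $\frac12\le u\le V$, only boundedly many consecutive outer iterations are inactive. Hence $\gtrsim\log(n/\epsilon)$ of them are active.

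In an active iteration, take the steps until this fall is first completed. Each starts from $u\ge\vartheta^{1/2}(1-\zeta)\ge\vartheta^{1/4}$, so $\psi'(u)\asymp1$ and $\sigma_D^2\asymp n$. The total decrease $\sum\alpha\psi'(u)/2$ is $\asymp1$. Thus these steps form a window. □

## 4 Complexity of the Algorithm

We first prove the upper bound and the lower bound for descent steps. The next two subsections estimate the number of Armijo steps in a window. The last one treats exact line search and states the main theorem.

### 4.1 An upper bound for nonlinear CPs

Assume that $\nabla f(x)$ is a $P_*(\kappa)$ matrix for every $x>0$. This holds for $P_*(\kappa)$ mappings [11, Lemma 2.10]. From the smoothness condition of [11] we need only the following, which is inequality (32) there with $\chi=\xi e$. At every iterate,

$$\Big\|\frac vs\big(\nabla f(x+\xi\Delta x)-\nabla f(x)\big)\Delta x\Big\|\le\mathcal L\xi\|d_s\|\quad\text{for }0\le\xi<\min\Big\{1,\frac{\min_iv_i}{\sigma\sqrt{1+2\kappa}}\Big\}.\tag{12}$$

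An LCP satisfies (12) with $\mathcal L=0$.

**Theorem 4.1** *Let $\kappa\ge0$ and $q\ge1$. Under C.1 and the assumptions above, the algorithm with backtracking or exact line search takes*

$$O\Big(\big((\kappa+q)\,n^{\frac{q+1}{2q}}+\mathcal L\sqrt{1+\kappa}\big)\log\frac n\epsilon\Big)$$

*steps.*

**Proof:** Since $(d_x)_i(d_s)_i\le g_i^2/4$, Definition 2.1 gives $d_x^Td_s\ge-\kappa\sigma^2$. Hence $\|d_x\|^2+\|d_s\|^2\le(1+2\kappa)\sigma^2$. As $\sigma\ge1$, Lemma 2.2 gives $\underline v^{-q}\lesssim q\sigma$ and $\overline v^{\,p}\lesssim\sigma$. Therefore $1/\underline v\lesssim\sigma^{1/q}$ and $H\lesssim q\sigma^{\frac{q+1}q}$.

Let $\alpha=\delta\bar\alpha$, where $\delta>0$ is small and

$$\bar\alpha=\Big((\kappa+q)\sigma^{\frac{q+1}q}+\mathcal L\sqrt{1+\kappa}\Big)^{-1}.$$

Then $\alpha\sigma\sqrt{1+2\kappa}\lesssim\delta\underline v$, so (12) applies on $[0,\alpha]$. Integrating it gives

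$$\frac vss^+=v+\alpha d_s+\eta,\qquad\|\eta\|\le\tfrac12\mathcal L\alpha^2\|d_s\|\lesssim\delta\alpha\sigma.$$

For small $\delta$ the step is thus strictly feasible. The vector $z=v^+-v$ satisfies

$$z\Big(e+\frac z{2v}\Big)=\frac{(v^+)^2-v^2}{2v}=\frac\alpha2g+\frac{\alpha^2d_xd_s}{2v}+\Big(e+\frac{\alpha d_x}v\Big)\frac\eta2.$$

The last two terms have norm $\lesssim\delta\alpha\sigma$. Since $e+z/(2v)\ge e/2$, we obtain in turn

$$\|z\|\le2\alpha\sigma,\qquad\|z/v\|_\infty\lesssim\delta/q,\qquad\|z-\alpha g/2\|\lesssim\delta\alpha\sigma.$$

The second estimate and C.1 give $\psi''\lesssim H$ between $v_i$ and $v_i^+$. By Taylor's formula,

$$\Psi(v^+)-\Psi(v)\le-g^Tz+O(H)\|z\|^2\le-\big(\tfrac12-O(\delta)\big)\alpha\sigma^2.$$

So (3) holds for all $\delta$ below a constant. Both line searches therefore decrease $\Psi$ by an amount

$$\gtrsim\bar\alpha\sigma^2\gtrsim\frac n{(\kappa+q)n^{\frac{q+1}{2q}}+\mathcal L\sqrt{1+\kappa}},$$

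where we used $\sigma^2\gtrsim n$. Each of the $O(\log\frac n\epsilon)$ outer iterations starts with $\Psi\lesssim n$, and the theorem follows. □

### 4.2 A lower bound for arbitrary descent steps

The first chain alone already forces a linear dependence on $\kappa$.

**Theorem 4.2** *Let $\psi$ satisfy C.1 with $q=q_0>1$. There is a constant $C$ such that, if $\kappa\ge Cn^{\frac{q+1}{q-1}}$ and $\omega\le n/C$, every run of descent steps on $\mathrm{LCP}(n,\kappa,\epsilon)$ has $\Omega(\kappa\log\frac n\epsilon)$ steps.*

**Proof:** By Lemma 2.2, both $t^2$ and $tg(t)$ are $\lesssim1+\psi(t)$, and $|g(t)|\lesssim(1+\psi(t))^{\frac q{q-1}}$. Since $\Psi\lesssim n$, we get

$$E\lesssim n,\qquad\sum\nolimits_Cv_jg_j\lesssim n,\qquad\sigma_C^2\lesssim n^{\frac{2q}{q-1}}\le\frac{\kappa n}C.$$

For large $C$, (11) gives $|u^+-u|=\alpha\sigma_D/(2\sqrt N)\le\zeta$. So Lemma 3.3 applies.

In a window we have $\sigma_D^2\gtrsim n$, so the last term of (10) is at most half of its left-hand side. Summing (10) over the window gives $\kappa n\sum\alpha^2\lesssim n$. If the window has $T$ steps, then

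$$1\lesssim\Big(\sum\alpha\Big)^2\le T\sum\alpha^2\lesssim T/\kappa.\qquad\square$$

### 4.3 Ingredients for estimating Armijo steps

From now on we assume C.1, C.3, $q\ge q_0$ and

$$C\omega^2\le\kappa,\qquad\omega\le n^c,\qquad c=\frac{q_0-1}{2q_0(p+3)},\tag{13}$$

where $C$ is a sufficiently large constant. Then $\kappa\ge d^2$ and $d^2\le d^{(p+3)/2}\lesssim\sqrt G$. Both $d$ and $G$ tend to infinity with $n$.

By convexity, a step lowers the drivers' part of $\Psi$ by at most $\alpha\sigma_D^2/2$. An Armijo step therefore satisfies

$$0\le\Psi_C^+\le\Psi_C+\frac\alpha2\big(\sigma_D^2-\gamma\sigma^2\big).\tag{14}$$

We first show that the chains cannot build up large products.

**Lemma 4.3** *As long as only Armijo steps have been taken, the following hold.*

(i) *Each step changes $u$ by at most $\zeta$.*

(ii) *Every chain coordinate has $v_j\lesssim\sqrt d$. In particular $E\lesssim d^2$, and the coordinates with $v_j>1$ contribute at most $G$ to $\Psi_C$.*

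(iii) *$\Psi_C\le O(dG)+\frac\gamma4\alpha_0\sigma^2$.*

**Proof:** We prove (i) and the bound $v_j\le\Lambda\sqrt d\,u$ by induction, for a constant $\Lambda\ge1$ chosen below. The bound holds initially and is unaffected by updates of $\mu$.

Suppose it holds before a step. Then $E/\kappa\le2\Lambda^2V^2\le d$ for large $n$. The coordinates with $v_j>1$ contribute $O(\Lambda^{p+1}d^{(p+3)/2})$ to $\Psi_C$, which for large $n$ is at most $\min\{G,\sigma\}$. By Lemma 2.2(i), the others contribute at most $\sqrt{2d}\,\sigma$. Now (14) and (11) give

$$\gamma(\alpha\sigma)^2\le2\alpha\Psi_C+\alpha^2\sigma_D^2\le2(\sqrt{2d}+1)\alpha\sigma+256d+\frac{96}\kappa(\alpha\sigma)^2.$$

Hence $\alpha\sigma\le C_0\sqrt d$, with $C_0$ independent of $\Lambda$. This proves (i) for the step, and so $u^+\ge\frac12$.

If $v_j\ge u$, then C.3 gives $v_j^+/v_j\le\hat v_j/v_j\le u^+/u$, and the bound is preserved. If $v_j<u$, then

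$$v_j^+\le V+\tfrac12C_0\sqrt d\le(2V+C_0)\sqrt d\,u^+.$$

Taking $\Lambda=2V+C_0$ completes the induction and proves (ii). Part (iii) follows from (ii) and Lemma 2.2(iv), (v), with $K$ a large constant. □

Next we bound what the search direction can restore during a window.

**Lemma 4.4** *In a run of Armijo steps, sums over the steps of a window satisfy*

$$\sum\alpha\sigma^2\lesssim n,\qquad\sum\alpha\max\{v_jg_j,0\}\lesssim G\ \text{ for each chain coordinate},\qquad\sum\alpha^2\sigma^2\lesssim G.$$

**Proof:** The first bound follows from (3) and Lemma 2.3. The second follows from the first, from $\sum\alpha\lesssim1$, and from Lemma 2.2(v) with $K=1$.

Let $X=\sum\alpha^2\sigma^2$. If $\alpha>\alpha_0$, then (14) and Lemma 4.3(iii) give

$$\tfrac\gamma2\alpha\sigma^2\le O(dG)+\alpha\sigma_D^2,$$

so that $\sigma^2\lesssim dn$. The steps with $\alpha\le\alpha_0$ contribute $\lesssim\alpha_0n=G$ to $X$. Therefore $X\lesssim G+dn\sum\alpha^2$.

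Summing (10) over the window gives $\kappa n\sum\alpha^2\lesssim d^2+dG+X$. Combining the two estimates,

$$X\lesssim G+\frac{d^2}\kappa G+\frac d\kappa X.$$

Since $\kappa\ge d^2$ and $d$ is large, $X\lesssim G$. □

### 4.4 Estimate of the number of steps in a window

The last proof shows that $\kappa n\sum\alpha^2\lesssim dG$, so a window has $\gtrsim\kappa n^{\frac{q+1}{2q}}/d$ steps. The factor $d$ would cancel the factor $\log(n/\epsilon)$ in the final bound. It appears because every level was allowed a gain of order $G$. We remove it by means of the second chain, where we count losses only above thresholds that vary geometrically with the level.

Fix a window of $T$ steps in a run of Armijo steps. In this subsection all levels belong to the second chain, so $a_{j+1}=a_j/2$. Interpolate the iterates linearly, with step $k$ occupying the time interval $[k-1,k]$. The relations (5) hold at all times $t$, and we put $v_j(t)=\sqrt{x_j(t)s_j(t)}$. Symbols without an argument refer to the start of the step in question.

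**Lemma 4.5** *During a step, $v_j(t)\le\max\{v_j,\hat v_j\}\le v_j+\rho_j$. On the part of the step where $|y_j(t)|\le2(v_j+\rho_j)$, the variation of $y_j$ is at most $12\rho_j$.*

**Proof:** The first claim is the arithmetic–geometric mean inequality.

For the second, recall that $y_j$ is affine during the step. If $\rho_j\ge v_j/2$, the variation is at most $4(v_j+\rho_j)\le12\rho_j$.

Otherwise $x_j$ and $s_j$ keep at least half their size. At any time $t$ in the part considered,

$$r_j\le2r_j(t)\le2\big(|y_j(t)|+2v_j(t)\big)\le8(v_j+\rho_j)\le12v_j.$$

So $\alpha|\Delta y_j|\le12\rho_j$ by (8). □

Write $\rho_{jk}$ for the value of $\rho_j$ in step $k$.

**Lemma 4.6** *Let $J$ be a level with $a_J\gtrsim v_*$, and put $R_j=\sqrt{a_ja_J}/40$ for $j\le J$. Call a pair $(j,k)$ with $j\le J$ charged if $v_j(t)\ge\frac{\sqrt3}2R_j$ at some time in step $k$. Then*

$$\sum_{(j,k)\text{ charged}}\rho_{jk}^2\lesssim G.$$

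**Proof:** Let $h_j(w)=\max\{w-R_j^2/16,0\}$. Define the truncated loss of a step by

$$\hat\ell_j=h_j(\hat v_j^2)-h_j((v_j^+)^2)=\min\{\ell_j,h_j(\hat v_j^2)\}\ge0.$$

Consider a charged pair. If $\hat v_j\ge R_j/2$, then $h_j(\hat v_j^2)\ge\frac34\hat v_j^2\ge\frac34\ell_j$, so $\hat\ell_j\ge\frac34\ell_j$. If $\hat v_j<R_j/2$, then $v_j\ge\frac{\sqrt3}2R_j$ by Lemma 4.5. In that case $\alpha|g_j|\ge(\sqrt3-1)R_j$, and $\ell_j\le R_j^2/4\le\alpha^2g_j^2/2$. In both cases (8) gives

$$\rho_j^2\le3\hat\ell_j+2\alpha^2g_j^2.$$

By Lemma 4.4, it suffices to show that the truncated losses sum to $O(G)$.

The gain $h_j(\hat v_j^2)-h_j(v_j^2)$ is at most $\alpha^2g_j^2/2$ if $v_j\le R_j/8$. In general it is at most $\alpha\max\{v_jg_j,0\}+\alpha^2g_j^2/4$. Telescoping over the window and summing over $j\le J$, we get

$$\sum\hat\ell_j\le O(d^2)+\frac12\sum\alpha^2\sigma^2+\sum_{j\le J}\Gamma_j,\qquad\Gamma_j=\sum_{\text{steps with }v_j>R_j/8}\alpha\max\{v_jg_j,0\}.$$

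The first two terms are $O(G)$. Only $O(1)$ levels have $R_j<8v_*$, and for them $\Gamma_j\lesssim G$ by Lemma 4.4. For the other levels, Lemma 2.2(iii) and $v_*^{1-q}=G$ give

$$\Gamma_j\lesssim(R_j/8)^{1-q}\le G\Big(\frac{R_j}{8v_*}\Big)^{1-q_0}.$$

These bounds form a geometric series with sum $O(G)$. □

We can now prove the central estimate.

**Lemma 4.7** *Every window in a run of Armijo steps has $T\gtrsim\kappa\,n^{\frac{q+1}{2q}}$ steps.*

**Proof:** A *sweep* at level $j$ is a time interval on which $y_j$ runs from one end of an interval $[-A,B]$ to the other without leaving it, where $0<A,B\le a_j$. Its *deficit* is $2a_j-A-B$. We build a binary tree of sweeps and then compare their variation with Lemma 4.6.

*The root.* During the window, $y_1$ traverses a subinterval of $[0,a_1]$ of length $S\asymp\sqrt{\kappa n}$. Let $m$ be the first level with $4a_m\le S$. Then $a_m\asymp\sqrt{\kappa n}$.

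Define $Y_1(z)=z$ and $Y_{j+1}=|Y_j|-a_{j+1}$. The interval $[-a_1,a_1]$ splits into intervals of length $2a_m$, each of which $Y_m$ maps onto $[-a_m,a_m]$. At least one of them is traversed by $y_1$. Since $0\le r_j-|y_j|\le2v_j$, Lemma 4.3 and its proof give

$$|y_m(t)-Y_m(y_1(t))|\le2\sum_{j<m}v_j(t)\lesssim d^{3/2}.$$

So there is a sweep at level $m$ with deficit $O(d^{3/2})\le a_m/4$. This is the root.

*The last level.* For a constant $K\ge1$, define $v_K<1$ by $-\psi'(v_K)=K\sqrt n$. By Lemma 2.2(iii), $v_K\gtrsim v_*$, with a constant depending on $K$. Let $J$ be the first level with $a_J\le v_K$. It exists by (7), and $J>m$. Also $a_J>v_K/2$, so Lemma 4.6 applies.

Call a step *bad* if it starts with $v_J<v_K$. A bad step has $\sigma\ge K\sqrt n$. By (9), $|\Delta y_J|\le\sqrt\kappa\,\sigma$. So the variation of $y_J$ over all bad steps is at most

$$\frac{\sqrt\kappa}{K\sqrt n}\sum\alpha\sigma^2\lesssim\frac{\sqrt{\kappa n}}K.$$

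We fix $K$ so that this is at most $a_m/8$.

*Splitting a sweep.* Take a sweep at a level $j<J$ and a time $t_0$ in it with $y_j(t_0)=0$. The two sides of $t_0$ are treated alike. We describe the side whose endpoint $t_1$ has $|y_j(t_1)|=B$.

Moving from $t_0$ toward $t_1$, let $\lambda(t)$ be the largest value of $|y_j|$ met so far. Let $t'$ be the first time met at which

$$r_j(t)\le2\max\{R_j,\lambda(t)\},$$

and put $t'=t_1$ if there is none. Call the interval between $t_0$ and $t'$ a *zone* of level $j$, and set $b=2\max\{R_j,\lambda(t')\}$.

The variation of $y_j$ on the zone is at least $\lambda(t')$. Unless the zone is a single point, $r_j\ge2R_j$ and $r_j\ge2|y_j|$ throughout it. As $4v_j^2=r_j^2-y_j^2$, this implies

$$v_j(t)\ge\tfrac{\sqrt3}2R_j\quad\text{and}\quad|y_j(t)|\le2v_j(t)\quad\text{on the zone}.\tag{15}$$

This side produces a child at level $j+1$, to which we assign the deficit $(a_j-B)+b$. There are two cases.

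* If $b<a_{j+1}<B$, then the stopping inequality holds at $t'$, since otherwise $b\ge2B$. Thus $r_j(t')\le b$ and $r_j(t_1)\ge B$. Between $t'$ and $t_1$ there is then a sweep of $y_{j+1}=r_j-a_{j+1}$ over $[b-a_{j+1},B-a_{j+1}]$. It has the assigned deficit, and we take it as the child.
* Otherwise the child is a *dead* leaf. Its deficit is at least $a_{j+1}$.

We continue down to level $J$ and call the sweeps at that level *surviving*. The zones and the surviving sweeps have pairwise disjoint interiors. Their number is

$$Z\lesssim a_m/a_J\lesssim\sqrt\kappa\;n^{\frac{q+1}{2q}}.$$

Let $W$ be the sum, over all of them, of the variation of $y_j$ at their own level $j$.

*A lower bound for $W$.* The deficits of two siblings add up to the deficit of their parent plus their two values of $b$. The numbers $a_j$, summed over the leaves, add up to $a_m$. A dead leaf at level $j$ has deficit at least $a_j$, and a surviving sweep has deficit $2a_J-A-B$. Therefore

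$$a_m\le\frac{a_m}4+\sum_{\text{zones}}b+\sum_{\text{surviving}}(A+B)\le\frac{a_m}4+\sum_{\text{zones}}2R_j+2W.$$

Level $j$ has at most $2a_m/a_j$ zones, so

$$\sum_{\text{zones}}2R_j\le\frac{a_m}{10}\sum_{j<J}2^{-(J-j)/2}\le\frac{a_m}4.$$

Hence $W\ge a_m/4$.

*An upper bound for $W$.* Cut the zones and the surviving sweeps at the integer times. This gives at most $T+Z$ pieces. Pieces of surviving sweeps that lie in bad steps contribute at most $a_m/8$ to $W$.

Every other piece of positive length belongs to a charged pair $(j,k)$ and lies in the part of step $k$ described in Lemma 4.5. For zones this follows from (15). For surviving sweeps it follows from $|y_J(t)|\le a_J\le v_K\le v_J$. The pieces belonging to one pair therefore contribute at most $12\rho_{jk}$ together.

At most $T+Z$ pairs occur. By the Cauchy–Schwarz inequality and Lemma 4.6,

$$\kappa n\lesssim(a_m/8)^2\le144\,(T+Z)\sum_{(j,k)\text{ charged}}\rho_{jk}^2\lesssim(T+Z)\,G.$$

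Thus $T+Z\gtrsim\kappa n^{\frac{q+1}{2q}}$. Since $\kappa$ is large, the term $Z$ can be dropped. □

### 4.5 Complexity of the algorithm with line search

An exact line search need not satisfy (3) in general. On our problems it does when $\kappa$ is large enough.

**Lemma 4.8** *There is a constant $C$ such that, if (13) holds and $\kappa\ge n^{1/q}(q\omega)^C$, then every exact line search step on $\mathrm{LCP}(n,\kappa,\epsilon)$ satisfies $\alpha\le\alpha_0$ and (3) with $\gamma=1/5$.*

**Proof:** We first show that an exact step with $\alpha H\le1$ satisfies (3), where $H$ is defined in (4). Let $v(\xi)$ denote the scaled vector after a step of size $\xi$, and put $\tilde v^2=v^2+\alpha vg/3$. Since $v(\xi)^2=v^2+\xi vg+\xi^2d_xd_s$, we have

$$v(\alpha/2)^2=\tfrac14v(\alpha)^2+\tfrac34\tilde v^2.$$

By exactness and C.3,

$$\Psi(v(\alpha))\le\Psi(v(\alpha/2))\le\tfrac14\Psi(v(\alpha))+\tfrac34\Psi(\tilde v).$$

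So $\Psi(v^+)\le\Psi(\tilde v)$. From $\alpha|g_i|\le\min\{v_i,|v_i-1|\}$ we see that $\tilde v_i-v_i$ lies between $\alpha g_i/7$ and $\alpha g_i/5$, and that $\tilde v_i$ lies between $v_i$ and $1$. Taylor's formula now gives

$$\Psi(v^+)\le\Psi(v)-\big(\tfrac17-\tfrac1{50}\big)\alpha\sigma^2\le\Psi(v)-\tfrac1{10}\alpha\sigma^2.$$

We proceed by induction, so that Lemma 4.3 applies to the current iterate. All earlier steps have $\alpha\le\alpha_0$, and $\psi'(u)\lesssim u-1$ on $[1,V]$. Hence $u$ has stayed in $[1,V]$ and $\sigma_D^2\lesssim n$.

By (14), an earlier step can have increased $\Psi_C$ only if $\gamma\sigma^2<\sigma_D^2$. Before such a step $\Psi_C\lesssim dG$ by Lemma 4.3(iii), and the increase is $\lesssim\alpha_0n=G$. Each of the $O(d)$ updates of $\mu$ adds at most $G$ to $\Psi_C$, by Lemma 4.3(ii). Thus $\Psi_C\lesssim dG$ at the current iterate.

Lemma 2.2(iv) gives $\underline v^{1-q}\lesssim q^2dG$, and we know that $\overline v\lesssim\sqrt d$. So there is a constant $C_1$ with

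$$H\le(qd)^{C_1}/\alpha_0,\qquad\sigma_C\le(qd)^{C_1}\sqrt n.$$

Moreover $\Psi_C\le\tau/2$, so $\sigma_D^2\gtrsim n$. For large $C$, (11) yields

$$\alpha\lesssim\frac d{\sqrt{\kappa n}}=\alpha_0\,d\sqrt{\frac{n^{1/q}}\kappa},$$

and hence $\alpha\le\alpha_0(qd)^{-C_1}$. Thus $\alpha\le\alpha_0$ and $\alpha H\le1$. □

Lemmas 3.3, 4.3, 4.7 and 4.8 together prove the main result.

**Theorem 4.9** *Let $\psi$ satisfy C.1 and C.3 with $q\ge q_0>1$. Let $\theta$ and $\tau/n$ be fixed, let $n$ be large, and assume (13). Then every run of Armijo steps on $\mathrm{LCP}(n,\kappa,\epsilon)$, started at its central point, has*

$$\Omega\Big(\kappa\,n^{\frac{q+1}{2q}}\log\frac n\epsilon\Big)$$

*steps. The same holds for exact line search if in addition $\kappa\ge n^{1/q}(q\omega)^C$. The constants do not depend on $q$.*

Comparison with Theorem 4.1 gives the exact order of the worst case.

**Corollary 4.10** *Under the assumptions of Theorem 4.9, let $q\le\kappa$ and $0\le\mathcal L\le\sqrt\kappa\,n^{\frac{q+1}{2q}}$. Over all $P_*(\kappa)$ CPs of dimension $n$ that satisfy (12), the worst-case number of steps with backtracking is*

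$$\Theta\Big(\kappa\,n^{\frac{q+1}{2q}}\log\frac n\epsilon\Big).$$

*For $\psi=\Upsilon_{p,\log n}$ this is $\Theta(\kappa\sqrt n\log\frac n\epsilon)$. For that kernel the same holds with exact line search if $\kappa\ge\omega^C$.*

## 5 Concluding Remarks

In the range of Corollary 4.10, a line search removes the factors $q$ and $(1+\mathcal L)^2$ from (1), and no Armijo rule improves the remaining product by more than a constant. Theorem 4.1 uses only C.1. For thresholds proportional to $n$, this confirms the expectation in [11, Section 5] that C.2 is dispensable.

The lower bounds concern the methods and not the difficulty of the problems. Our matrices are triangular, so the LCPs can be solved by substitution, and a row scaling of the kind studied by E.-Nagy and Végh [5] makes them monotone.

Several cases are not covered. We prove no lower bound for $q=1$, for handicaps below $C\omega^2$, or for exact line search with handicaps below $n^{1/q}(q\omega)^C$. We do not know whether the term $\mathcal L\sqrt{1+\kappa}$ is necessary. Finally, Theorems 4.2 and 4.9 differ by the factor $n^{\frac{q+1}{2q}}$. It remains open whether descent steps that violate the Armijo condition can save this factor on all problems of very large handicap.
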